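\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\K}{\mathcal K}
\newcommand{\Kh}{\hat{\mathcal K}}
\newcommand{\Res}{\mathcal R}
\newcommand{\Pol}{\mathcal P}
\newcommand{\Enc}{\mathcal E}
\newcommand{\Ball}{\mathbb B}
\newcommand{\Proj}{\operatorname{Proj}}
\allowdisplaybreaks

\title{Global Adaptive Backstepping of a Benchmark Hyperbolic PDE\\ with Order-Optimal Numbers of DeepONet Sensors\\ and Trunk Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Adaptive backstepping of a PDE needs a new gain kernel for every new parameter estimate, and neural operators (NOs) can supply these kernels in real time. For the benchmark transport PDE with unknown recirculation, the known stability theorem for this scheme is conditional. It covers only trajectories along which the estimate and its rate stay in the training set of the NO, and it does not bound the size of the network.

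We remove all conditions on the trajectories when the coefficient lies in a known $H^1$ ball of radius $R$. A Lyapunov update of $n=\lceil 10(R+1)\rceil$ moments of the coefficient, with a small adaptation gain, gives well-posedness, global stability, and regulation for every Lipschitz NO whose residual in the kernel equation is at most $1/3$. A time-varying normalization makes the regulation exponential. We construct such a DeepONet with $n$ sensors, $n$ polynomial trunk functions, and $O(n^4)$ weights. For polynomial trunks of this size, a modular design with one more state allows every adaptation gain. Conversely, every NO that stabilizes the whole ball needs $\Omega(R)$ linear sensors and $\Omega(R)$ trunk functions. If its sensors are point samples, it needs $\Omega(e^R/R^3)$ of them.
\end{abstract}

\section{Introduction}

Lamarque, Bhan, Shi, and Krstic \cite{LBSK} were the first to close an adaptive PDE backstepping loop through a neural operator (NO). Their plant is a transport PDE with an unknown recirculation coefficient $\beta$, where $\|\beta\|_\infty\le B$. An estimate $\hat\beta$ is updated online, and a DeepONet trained offline turns it into a gain. Their main result \cite[Theorem 4]{LBSK} gives global stability and regulation for those solutions along which $\hat\beta$ stays Lipschitz, $\hat\beta_t$ stays in the compact training set, and the approximate kernel is differentiable. These conditions cannot be checked before the loop is run. Moreover, the proof requires the NO error and the adaptation gain to be below $\exp(-Be^B)$, and the size of the network is left open.

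In this paper we prove a stability theorem whose hypotheses concern only the plant class and the design data. We also determine, up to universal factors, how many linear sensors and trunk functions the NO needs.

The natural way to keep the estimate in a compact set is to adapt finitely many parameters. The difficulty is that the backstepping transformation can amplify the neglected part of $\beta$ by a factor exponential in $B$. This suggests that exponentially many parameters are needed, and for point samples of $\beta$ we prove that they are. Our main observation is that on an $H^1$ ball of radius $R$, a perturbation with about $10R$ {\em vanishing moments} is amplified by at most $4/3$.

\paragraph*{Adaptive backstepping for hyperbolic PDEs.}
The nominal controller is due to \cite{KS08b}. Lyapunov update laws for PDEs, with a logarithmic functional and a restricted gain, were introduced in \cite{KS08a}. Identifier-based designs for the present plant appear in \cite{BK14,AA19}. They estimate a whole function and use exact kernels. We borrow the Lyapunov argument of \cite{KS08a,LBSK}, a projection of the type in \cite{KKK}, and exponential scaling in the spirit of \cite{SZK}. Our modular identifier uses the immersion and invariance idea of \cite{AO03}. Legendre moments of transport states are a classical tool for delay equations \cite{IT86,SG15}.

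\paragraph*{Neural operators for backstepping gains.}
DeepONets \cite{Lu21} entered PDE backstepping in \cite{BSK23}, and \cite{VK24} reduced the approximation task to the gain alone. Adaptive NO designs have followed for reaction-diffusion systems \cite{BSK24,YWD26}, traffic flow \cite{Lv24}, and nonlinear Volterra plants \cite{Kr26}. The last of these is the closest successor of \cite{LBSK}, and it still assumes that the estimate remains in a Lipschitz ball \cite[Theorem 2, (29)]{Kr26}. Lower bounds on the approximation error of DeepONets are given in \cite{LMK22}. Our lower bounds assume no accuracy, only that the closed loop has bounded solutions.

\paragraph*{Contributions.}
Let $\beta$ lie in a known $H^1$ ball of radius $R$, and let $n=\lceil10(R+1)\rceil$.
\begin{enumerate}
\item A Lyapunov design with $n$ states is well posed and globally stable for all $L^2$ initial data, with no hypothesis on its trajectories (Theorem \ref{thm:main}). The NO must be Lipschitz with residual at most $1/3$, and the adaptation gain must be small. Regulation can be made exponential.
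\item An explicit DeepONet with $n$ sensors, $n$ trunk functions, and $O(n^4)$ weights meets these requirements (Theorem \ref{thm:NO}).
\item If the NO returns polynomials of degree below $n$, a modular design with $n+1$ states allows every adaptation gain and needs no continuity of the NO. Its overshoot constant is $e^{O(R+1)}$, and the order of this exponent is optimal (Theorem \ref{thm:mod}).
\item Every NO that stabilizes the ball needs $\Omega(R)$ linear sensors and $\Omega(R)$ trunk functions. With point sensors, as in \cite{LBSK}, it needs exponentially many (Theorem \ref{thm:low}).
\end{enumerate}
Unlike \cite{LBSK}, we use a known bound on the derivative of the true coefficient. Section \ref{sec:low} shows that a bound on $\|\beta\|_\infty$ alone cannot suffice in general. As in \cite{LBSK}, measurements are exact. We make no claim about training algorithms or the conditioning of the weights.

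\paragraph*{Paper outline.}
Section \ref{sec:plant} reduces the closed loop to a scalar equation. Section \ref{sec:kernel} proves the vanishing-moment estimate, and Section \ref{sec:NO} constructs the NO. The main result is stated in Section \ref{sec:main} and proved in Section \ref{sec:lyap}. Section \ref{sec:mod} treats the modular design, and Section \ref{sec:low} proves the lower bounds.

\paragraph*{Notation.}
We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2=L^2(0,1)$, and $|\cdot|$ for the Euclidean norm. The convolution $a*b(x)=\int_0^xa(x-s)b(s)ds$ satisfies $\|a*b\|\le\|a\|_{L^1}\|b\|$ and $\|a*b\|_\infty\le\|a\|\|b\|$. Its powers are written $a^{*i}$. We set
\[
Jf(x)=\int_0^xf,\qquad T_af=f-a*f,\qquad \Res(a,b)=a+b-a*b .
\]
The operators $J$ and $T_a$ all commute, and
\begin{equation}\label{eq:alg}
T_aT_b=T_{\Res(a,b)},\qquad \Res(a,b)=a+T_ab=b+T_ba .
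\end{equation}
The space of polynomials of degree below $j$ is $\Pol_j$, and $\Pi_j$ is the $L^2$ projection onto it. On $H^1(0,1)$ we use the Hilbert norm $\|b\|_X^2=b(0)^2+\|b'\|^2$. Given $R>0$, we put
\begin{equation}\label{eq:const}
H_R=\{\beta:\|\beta\|_X\le R\},\qquad r=R+1,\qquad S=\sqrt2\,r,\qquad n=\lceil10r\rceil .
\end{equation}
A $K$-Lipschitz function bounded by $B$ belongs to $H_R$ with $R=\sqrt{B^2+K^2}$.

\section{Backstepping for a Hyperbolic PDE with Recirculation}\label{sec:plant}

The plant and the feedback are
\begin{align}
u_t(x,t)&=u_x(x,t)+\beta(x)u(0,t),\qquad u(1,t)=U(t),\label{eq:plant}\\
U(t)&=\int_0^1\hat k(1-x,t)u(x,t)dx .\label{eq:U}
\end{align}
The exact backstepping kernel $\K(\beta)=-\sum_{i\ge1}\beta^{*i}$ solves $\Res(\beta,\K(\beta))=0$. Hence $T_\beta^{-1}=T_{\K(\beta)}$.

Solutions are understood along characteristics. Extend $\beta$ by zero, and let $v=u_0$ on $[0,1)$ and $v(s)=U(s-1)$ for $s\ge1$. Then $u$ and its outlet value $y=u(0,\cdot)\in L^2_{\rm loc}$ are defined by
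\begin{equation}\label{eq:char}
u(x,t)=v(x+t)+\int_0^t\beta(x+s)y(t-s)ds,\qquad y(t)=v(t)+\int_0^t\beta(s)y(t-s)ds .
\end{equation}
The next lemma restates the transformation of \cite{KS08b}. It is used in a similar way in \cite{AA19,LBSK}.

\begin{lemma}[Outlet equation]\label{lem:outlet}
Let $\beta,u_0\in L^2$, and let $\hat k:[0,\infty)\to L^2$ be bounded and measurable. Then \eqref{eq:plant}, \eqref{eq:U} has a unique solution. With $\alpha(x,t)=y(t+x)$ and $d(\cdot,t)=\Res(\beta,\hat k(\cdot,t))$, it is determined by $\alpha(\cdot,0)=T_\beta^{-1}u_0$ and
\begin{equation}\label{eq:renew}
u=T_\beta\alpha,\qquad y(t+1)=\int_0^1d(x,t)\,y(t+1-x)dx,\quad t\ge0 .
\end{equation}
If $e^{\lambda t}y\in L^2(0,\infty)$ for some $\lambda\ge0$, then $e^{\lambda t}\|u(t)\|_\infty\to0$.
\end{lemma}

\begin{proof}
Evaluate the second equation of \eqref{eq:char} at $t+x$ and split the integral at $s=x$. This gives $u=T_\beta\alpha$ and, at $x=1$, $U(t)=y(t+1)-\beta*\alpha(1,t)$. By \eqref{eq:alg}, the feedback \eqref{eq:U} is then equivalent to \eqref{eq:renew}. This linear Volterra equation is uniquely solvable by successive approximation. For $t\ge1$ it yields
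\[
\|u(t)\|_\infty\le(1+\|\beta\|)\,\sup_s\|d(s)\|\;\|y\|_{L^2(t-1,t+1)},
\]
which proves the last claim.
\end{proof}

\section{Backstepping Kernel Properties}\label{sec:kernel}

If $\|b\|_X\le r$, then $\|b\|_\infty\le|b(0)|+\|b'\|\le S$. Induction gives the familiar bounds
\begin{equation}\label{eq:std}
|b^{*i}(x)|\le\frac{S^ix^{i-1}}{(i-1)!},\qquad|\K(b)(x)|\le Se^{Sx},\qquad\|T_b^{-1}\|\le e^S .
\end{equation}
Exponential growth does occur, since $\K(b)=-be^{bx}$ for constant $b$. It disappears on functions with $n$ vanishing moments.

\begin{lemma}[Vanishing moments prevent amplification]\label{lem:key}
Let $\|b\|_X\le r$. Then
\begin{align}
&\|b*f\|\le\tfrac1{14}\|f\|,\qquad\|T_b^{-1}f\|\le\tfrac43\|f\|&&\text{for all } f\perp\Pol_n,\label{eq:key1}\\
&\|b^{*i}-\Pi_nb^{*i}\|\le5^{-i}&&\text{for }1\le i\le n .\label{eq:key2}
\end{align}
\end{lemma}

\begin{proof}
The orthonormal Legendre polynomials on $[0,1]$ satisfy $-(x(1-x)L_i')'=i(i+1)L_i$. For $g\in H^1$, Bessel's inequality with the weight $x(1-x)\le1/4$ gives $\sum_ii(i+1)\langle g,L_i\rangle^2\le\|g'\|^2/4$. Hence
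\begin{equation}\label{eq:jackson}
\|g-\Pi_jg\|\le\frac{\|g'\|}{2j},\qquad j\ge1 .
\end{equation}
Let $f\perp\Pol_j$. The adjoint $J^*h(x)=\int_x^1h$ maps $\Pol_{j-1}$ into $\Pol_j$, so $Jf\perp\Pol_{j-1}$. Also $\langle Jf,h\rangle=\langle f,J^*h-\Pi_jJ^*h\rangle$, so $\|Jf\|\le\|f\|/(2j)$ by \eqref{eq:jackson}. We iterate this and use $n!/(n-i)!\ge(n!)^{i/n}\ge(n/e)^i$ to obtain
\begin{equation}\label{eq:Ji}
\|J^if\|\le\Big(\frac e{2n}\Big)^i\|f\|,\qquad f\perp\Pol_n,\quad0\le i\le n .
\end{equation}

Define $Df=b(0)f+b'*f$. Then $\|D\|\le S$, $D$ commutes with $J$, and $b*f=DJf$. By \eqref{eq:const}, $S\le n/7$ and $eS/(2n)\le1/5$. The first bound in \eqref{eq:key1} follows from $\|Jf\|\le\|f\|/(2n)$. For the second, write $T_b^{-1}f=\sum_{i\ge0}D^iJ^if$. Use \eqref{eq:Ji} for the first $n$ integrations and $\|J^l\|\le1/l!$ for the rest:
\[
\|T_b^{-1}f\|\le\Big(\sum_{i<n}5^{-i}+5^{-n}\sum_{l\ge0}\frac{S^l}{l!}\Big)\|f\|
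\le\Big(\frac54+\Big(\frac{e^{1/7}}5\Big)^n\Big)\|f\|\le\frac43\|f\| .
\]

For $g\in H^1$ we have $(Dg)(0)=b(0)g(0)$ and $(Dg)'=Dg'+g(0)b'$. So $D$ multiplies $|g(0)|+\|g'\|$ by at most $S$. Therefore $b^{*i}=J^{i-1}g$ with $g=D^{i-1}b$ and $\|g'\|\le S^i$. Let $f\perp\Pol_n$ and $i\le n$. The functions $f,Jf,\dots,J^{i-1}f$ have mean zero, and $J^*=-J$ on such functions. Thus
\[
|\langle f,b^{*i}\rangle|=|\langle J^{i-1}f,\,g(0)+Jg'\rangle|=|\langle J^if,g'\rangle|\le5^{-i}\|f\|,
\]
which is \eqref{eq:key2}.
\end{proof}

\section{Neural Operator Approximation from Moments}\label{sec:NO}

We first choose coordinates in which the moments of functions in $H_R$ fill a Euclidean ball. Let $G\phi(x)=\int_0^1(1+\min\{x,s\})\phi(s)ds$. Then $(G\phi)''=-\phi$, and $\langle f,G\phi\rangle_X=\langle f,\phi\rangle$ for $f\in H^1$. Choose a basis $\phi_1,\dots,\phi_n$ of $\Pol_n$ for which the polynomials $\psi_j=G\phi_j\in\Pol_{n+2}$ are $X$-orthonormal. Define
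\[
\Enc(f)=(\langle f,\phi_j\rangle)_{j=1}^n,\qquad b_\vartheta=\sum_{j=1}^n\vartheta_j\psi_j,\qquad\Ball=\{\vartheta\in\mathbb R^n:|\vartheta|\le r\}.
\]
The components of $\Enc$ are our sensors. We have $\Enc(b_\vartheta)=\vartheta$, $\|b_\vartheta\|_X=|\vartheta|$, and $\|b_\vartheta\|\le\sqrt2|\vartheta|$.

For $\beta\in H_R$, the parameter to be estimated is $\theta=\Enc(\beta)$. The function $b_\theta$ is an $X$-orthogonal projection of $\beta$. Together with \eqref{eq:jackson}, this gives
\begin{equation}\label{eq:Delta}
|\theta|\le R,\qquad\beta-b_\theta\perp\Pol_n,\qquad\|\beta-b_\theta\|\le\frac R{2n}\le\frac1{20}.
\end{equation}

We call a Borel map $\Kh:\Ball\to L^2$ {\em admissible} if
\begin{equation}\label{eq:adm}
\|\Res(b_\vartheta,\Kh(\vartheta))\|\le\tfrac13\qquad\text{for all }\vartheta\in\Ball .
\end{equation}
This is an offline condition on a finite-dimensional ball, and it involves no exact kernel. By \eqref{eq:alg}, it holds whenever $\|\Kh(\vartheta)-\K(b_\vartheta)\|\le1/(3+3S)$ on $\Ball$. A DeepONet with $p$ trunk functions is a map $\vartheta\mapsto\sum_{j=1}^pg_j(\vartheta)f_j(\cdot)$, where the branch $g$ and the trunk $f$ are feedforward networks.

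\begin{thm}[An admissible DeepONet of polynomial size]\label{thm:NO}
The map
\[
\Kh(\vartheta)=-\Pi_n\sum_{i=1}^nb_\vartheta^{*i}
\]
is admissible, takes values in $\Pol_n$, and is Lipschitz on $\Ball$ with constant $\sqrt2(1+S)e^S$. It is realized exactly by a DeepONet with activation $s\mapsto\max\{s,0\}^2$ that has $n$ inputs, $n$ trunk functions, depth $O(n)$, and $O(n^4)$ nonzero weights.
\end{thm}

\begin{proof}
Write $b=b_\vartheta$, $k_j=-\sum_{i=1}^jb^{*i}$, and $f=k_n-\Pi_nk_n$. Telescoping gives $\Res(b,k_n)=b^{*(n+1)}$, so the residual equals $b^{*(n+1)}-T_bf$. By \eqref{eq:std} and $n\ge10$,
\[
\|b^{*(n+1)}\|\le S(eS/n)^n\le\tfrac n7\big(\tfrac25\big)^n<10^{-3}.
\]
Lemma \ref{lem:key} gives $\|f\|\le1/4$ and $\|T_bf\|\le15/56$. This proves \eqref{eq:adm}.

If $b$ and $c$ are bounded by $S$, then $\|b^{*i}-c^{*i}\|\le iS^{i-1}\|b-c\|/(i-1)!$. Summing over $i$ gives the Lipschitz constant.

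Four neurons compute a product exactly, because $4ac=(a+c)^2-(a-c)^2$ and $s^2=s_+^2+(-s)_+^2$ (see \cite{LTY20}). Taking $c=1$ passes a value, or a sum of values, to the next layer. In the basis $x^j/j!$, convolution is a shifted product of coefficient sequences, since $(x^i/i!)*(x^j/j!)=x^{i+j+1}/(i+j+1)!$. The polynomial $b$ has $n+2$ coefficients, which are linear in $\vartheta$, and $k_j$ has at most $n(n+2)$. Each of the $n-1$ steps $k_{j+1}=-b+b*k_j$ therefore takes $O(1)$ layers and $O(n^3)$ weights. A last linear layer with $O(n^3)$ weights returns the first $n$ Legendre coefficients of $k_n$. The trunk computes $L_0,\dots,L_{n-1}$ by their three-term recurrence, with $O(n^2)$ weights.
\end{proof}

The stability theorems apply to trained networks as well as to this one. They use admissibility through the following estimates.

\begin{lemma}[Properties of admissible kernels]\label{lem:adm}
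Let $\Kh$ be admissible, $\vartheta\in\Ball$, $\hat k=\Kh(\vartheta)$, and $\beta\in H_R$. Then
\[
\|T_{\hat k}\|\le M:=\tfrac43e^S,\qquad\|T_{\hat k}^{-1}\|\le M':=\tfrac32(1+S),
\]
and $d=\Res(\beta,\hat k)$ satisfies
\begin{equation}\label{eq:dsplit}
d=d_0+T_{\hat k}b_{\theta-\vartheta},\qquad\|d_0\|\le\tfrac12,\qquad\|d\|\le\tfrac12+\sqrt2M|\theta-\vartheta| .
\end{equation}
\end{lemma}

\begin{proof}
Let $\delta=\Res(b_\vartheta,\hat k)$. By \eqref{eq:alg}, $T_{\hat k}=T_\delta T_{b_\vartheta}^{-1}$. Since $\|T_\delta\|\le4/3$ and $\|T_\delta^{-1}\|\le3/2$, the operator bounds follow from \eqref{eq:std}. Again by \eqref{eq:alg}, $d=\delta+T_{\hat k}(\beta-b_\vartheta)$. This is \eqref{eq:dsplit} with $d_0=\delta+T_\delta T_{b_\vartheta}^{-1}(\beta-b_\theta)$. By \eqref{eq:key1} and \eqref{eq:Delta}, $\|d_0\|\le\frac13+\frac43\cdot\frac43\cdot\frac1{20}<\frac12$.
\end{proof}

\section{Finite-Dimensional Lyapunov Adaptive Backstepping Design}\label{sec:main}

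We use the locally Lipschitz projection
\[
\Proj(\tau,\vartheta)=\tau-(|\vartheta|-R)_+\frac{(\vartheta\cdot\tau)_+}{|\vartheta|^2}\,\vartheta ,
\]
whose second term is zero for $|\vartheta|\le R$. For $\vartheta\in\Ball$ and $|\theta|\le R$ it satisfies
\begin{equation}\label{eq:proj}
|\Proj(\tau,\vartheta)|\le|\tau|,\qquad(\theta-\vartheta)\cdot\Proj(\tau,\vartheta)\ge(\theta-\vartheta)\cdot\tau .
\end{equation}
Indeed, it only shrinks an outward radial component of $\tau$, and $(\theta-\vartheta)\cdot\vartheta\le0$ whenever it does so. Moreover, $\vartheta\cdot\Proj(\tau,\vartheta)\le0$ for $|\vartheta|\ge r$.

\begin{thm}[Global stability without trajectory assumptions]\label{thm:main}
Let $R>0$ and $\lambda\in[0,\frac1{24}]$. Let $\Kh:\Ball\to L^2$ be admissible and $\Lambda$-Lipschitz, and let
\[
0<\gamma\le\gamma_0:=\frac{e^{-S}}{96\Lambda(1+S)} .
\]
Consider \eqref{eq:plant}, \eqref{eq:U} with $\hat k=\Kh(\hat\theta)$ and the update law
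\begin{equation}\label{eq:update}
\dot{\hat\theta}=\Proj(\tau,\hat\theta),\qquad
\tau_j=\frac{\gamma\,u(0,t)}{e^{-2\lambda t}+N(t)}\int_0^1e^xw(x,t)\,(\psi_j-\hat k*\psi_j)(x,t)\,dx,
\end{equation}
where $w=u-\hat k*u$ and $N(t)=\int_0^1e^xw^2(x,t)dx$. For all $\beta\in H_R$, $u_0\in L^2$, and $\hat\theta(0)\in\Ball$, the closed loop has a unique solution on $[0,\infty)$. It satisfies $\hat\theta(t)\in\Ball$ and
\begin{equation}\label{eq:Gamma}
\Gamma(t)\le C\,\Gamma(0),\qquad\Gamma(t):=e^{2\lambda t}\|u(t)\|^2+|\theta-\hat\theta(t)|^2,
\end{equation}
where $C$ depends only on $R$ and $\gamma$. In addition, $e^{\lambda t}\|u(t)\|_\infty\to0$ as $t\to\infty$.
\end{thm}

For $\lambda=0$ the controller is time invariant, and $\tau_j$ is the update function of \cite{LBSK}, with weight $e^x$, tested against $\psi_j$. For $\lambda>0$ the regulation is exponential. No time derivative of a kernel is approximated. For the network of Theorem \ref{thm:NO}, $\gamma_0$ is only singly exponentially small in $R$.

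The theorem also gives stability in the norm used in \cite{LBSK}. For an initial guess $\hat\beta_0\in H_R$, take
\begin{equation}\label{eq:betahat}
\hat\theta(0)=\Enc(\hat\beta_0),\qquad\hat\beta(\cdot,t)=\hat\beta_0+b_{\hat\theta(t)-\hat\theta(0)} ,
\end{equation}
so that $\hat\theta=\Enc(\hat\beta)$. Write $\tilde\theta=\theta-\hat\theta$. Then $|\tilde\theta(0)|\le\|\Enc\|\,\|\beta-\hat\beta_0\|$ and
\[
\|\beta-\hat\beta(t)\|\le\|\beta-\hat\beta_0\|+\sqrt2\big(|\tilde\theta(0)|+|\tilde\theta(t)|\big).
\]
Hence \eqref{eq:Gamma} holds, with another constant, when $|\tilde\theta|^2$ is replaced by $\|\beta-\hat\beta\|^2$.

\section{Lyapunov Analysis}\label{sec:lyap}

Appendix \ref{app:wp} proves existence, uniqueness, and the invariance of $\Ball$. Since $\hat\theta$ is locally absolutely continuous, so is $t\mapsto\hat k(t)\in L^2$, and $\|\hat k_t\|\le\Lambda|\tau|$ almost everywhere. Appendix \ref{app:target} shows that $w$ solves the perturbed target system
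\begin{equation}\label{eq:target}
w_t=w_x+d(x,t)y(t)-\hat k_t*u,\qquad w(1,t)=0,\qquad w(0,t)=y(t),
\end{equation}
and that $N$ is locally absolutely continuous with
\begin{equation}\label{eq:energy}
\dot N=-y^2-N+2y\langle e^xw,d\rangle-2\langle e^xw,\hat k_t*u\rangle .
\end{equation}

\begin{lemma}[Lyapunov estimate]\label{lem:V}
Under the assumptions of Theorem \ref{thm:main}, let $\nu=e^{-2\lambda t}$ and $V=\ln(1+N/\nu)+|\tilde\theta|^2/\gamma$. Then, almost everywhere,
\[
\dot V\le-\frac{y^2}{12(\nu+N)} .
\]
\end{lemma}

\begin{proof}
Let $g_j=\langle e^xw,T_{\hat k}\psi_j\rangle$, so that $\tau=\gamma yg/(\nu+N)$. We have $\|e^xw\|\le\sqrt{eN}$. Lemma \ref{lem:adm} then gives $|g|\le M\sqrt{2eN}$, $\|u\|\le M'\sqrt N$, and
\[
2y\langle e^xw,d\rangle\le2y\,\tilde\theta\cdot g+|y|\sqrt{eN}\le2y\,\tilde\theta\cdot g+\tfrac56(y^2+N).
\]
The last term of \eqref{eq:energy} is bounded in modulus by
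\[
2\sqrt{eN}\cdot\frac{\Lambda\gamma|y|M\sqrt{2eN}}{\nu+N}\cdot M'\sqrt N\le4\gamma\Lambda MM'(y^2+N)\le\tfrac1{12}(y^2+N),
\]
because $MM'=2(1+S)e^S$ and $\gamma\le\gamma_0$. Hence $\dot N\le-\frac1{12}(y^2+N)+2y\,\tilde\theta\cdot g$. Now
\[
\dot V=\frac{\dot N+2\lambda N}{\nu+N}-\frac2\gamma\,\tilde\theta\cdot\Proj(\tau,\hat\theta).
\]
By \eqref{eq:proj}, the last term, with its sign, is at most $-2y\,\tilde\theta\cdot g/(\nu+N)$. The claim follows from $2\lambda\le1/12$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $a=|\tilde\theta(0)|^2/\gamma\le4r^2/\gamma$. From $V(t)\le V(0)$ we get
\[
e^{2\lambda t}N(t)\le(1+N(0))e^a-1\le e^{4r^2/\gamma}(N(0)+a),\qquad
|\tilde\theta(t)|^2\le|\tilde\theta(0)|^2+\gamma N(0).
\]
Since $\|u\|^2\le M'^2N$ and $N\le eM^2\|u\|^2$, this proves \eqref{eq:Gamma}. Next, $\nu+N\le\nu e^{V(0)}$, so integrating Lemma \ref{lem:V} gives
\[
\int_0^\infty e^{2\lambda t}y^2dt\le12V(0)e^{V(0)} .
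\]
The convergence in the supremum norm now follows from Lemma \ref{lem:outlet}.
\end{proof}

\section{A Modular Design with a Moment Identifier}\label{sec:mod}

The Lyapunov design restricts $\gamma$, and its constant $C$ contains the large factor $e^{4r^2/\gamma}$. One additional scalar state removes both drawbacks.

Let $z=\Enc(u)$ and $\phi=(\phi_j)_{j=1}^n$, and define the matrix $A$ by $\phi'=A\phi$. Testing the plant against $\phi$ (Appendix \ref{app:target}) gives the exact equation
\begin{equation}\label{eq:z}
\dot z=-Az+\phi(1)U+(\theta-\phi(0))y .
\end{equation}
Let a bar denote multiplication by $e^{\lambda t}$. Following the idea of \cite{AO03}, we add a state-dependent term to the estimate:
\begin{align}
\hat\theta&=\xi+\gamma\sigma\bar z,\qquad\dot\sigma=-\sigma+\bar y,\qquad\sigma(0)=0,\label{eq:id1}\\
\dot\xi&=-\gamma(\bar y-\sigma)\bar z-\gamma\sigma\big[\lambda\bar z-A\bar z+\phi(1)\bar U+(\hat\theta-\phi(0))\bar y\big].\label{eq:id2}
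\end{align}
If $\hat k\in\Pol_n$, then \eqref{eq:U} is a linear combination of the entries of $z$. The controller therefore measures only the $n+1$ scalars $(z,y)$.

\begin{thm}[Stability for every adaptation gain]\label{thm:mod}
Let $R>0$, $\gamma>0$, and $\lambda\in[0,\frac1{24}]$. Let $\Kh$ be admissible with values in $\Pol_n$. For all $\beta\in H_R$, $u_0\in L^2$, and $\xi(0)\in\Ball$, the system \eqref{eq:plant}, \eqref{eq:U}, \eqref{eq:id1}, \eqref{eq:id2} with $\hat k=\Kh(\hat\theta)$ has a unique solution on $[0,\infty)$. It satisfies $\hat\theta(t)\in\Ball$, $|\tilde\theta(t)|\le|\tilde\theta(0)|$, and
\begin{equation}\label{eq:modest}
e^{2\lambda t}\|u(t)\|^2+\sigma^2(t)\le e^{C_0r}\Big(\|u_0\|^2+\frac1\gamma|\tilde\theta(0)|^2\Big),
\end{equation}
where $C_0$ is a universal constant. In addition, $e^{\lambda t}\|u(t)\|_\infty\to0$.
\end{thm}

\begin{proof}
In this proof $C$ denotes universal constants.

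\underline{Part A: Identifier and well-posedness.} Equations \eqref{eq:z}--\eqref{eq:id2} give $\dot{\tilde\theta}=-\gamma\sigma\bar y\tilde\theta$. Since $\sigma\bar y=\sigma\dot\sigma+\sigma^2$,
\begin{equation}\label{eq:thetaexp}
\tilde\theta(t)=\tilde\theta(0)\exp\Big(-\frac\gamma2\sigma^2(t)-\gamma\int_0^t\sigma^2\Big).
\end{equation}
So $\hat\theta$ stays on the segment from $\hat\theta(0)$ to $\theta$, which lies in $\Ball$. The datum $u_0$ determines $y$ on $[0,1]$. If $y$ is known on $[0,j]$, then \eqref{eq:id1} and \eqref{eq:thetaexp} determine $\sigma$ and $\hat\theta$ there, and Lemma \ref{lem:outlet} determines $y$ on $[0,j+1]$. The function $\xi=\hat\theta-\gamma\sigma\bar z$ then solves \eqref{eq:id2}. This proves existence and uniqueness.

\underline{Part B: Bounds on $d$.} Let $b=b_{\hat\theta}$ and $\delta=\Res(b,\hat k)$. As in Lemma \ref{lem:adm}, $d=\delta+T_\delta h$ with $h=T_b^{-1}(\beta-b)$. By \eqref{eq:std}, $|h(x)|\le2Se^{Sx}$. Multiplication by $e^{-2Sx}$ distributes over convolution, so
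\begin{equation}\label{eq:dweight}
\|e^{-2Sx}d\|\le\tfrac13+\tfrac43\sqrt{2S}\le\sqrt{5S}.
\end{equation}
Next, $\hat k=T_b^{-1}(\delta-b)$ gives $\|\hat k\|\le(1+S)e^S$. On $\Pol_n$ we have $\|\hat k\|_\infty\le n\|\hat k\|$, because $|L_j|\le\sqrt{2j+1}$. Markov's inequality \cite[Ch.~4]{DL93} gives $\|\hat k_x\|_\infty\le2n^2\|\hat k\|_\infty$. Since $d=\beta+T_\beta\hat k$ and $d_x=\beta'+\hat k_x-\beta(0)\hat k-\beta'*\hat k$, we obtain
\begin{equation}\label{eq:dsmooth}
\|d\|_\infty+\|d_x\|\le e^{Cr}.
\end{equation}

\underline{Part C: Outlet energy.} Let $Z(t)=\int_0^t\bar y^2$. By \eqref{eq:renew},
\begin{equation}\label{eq:ybar}
\bar y(t)=\int_0^1e^{\lambda x}d(x,t-1)\,\bar y(t-x)dx,\qquad t\ge1 .
\end{equation}
Substitute $\bar y=\dot\sigma+\sigma$ on the right and integrate by parts. By \eqref{eq:dsmooth},
\[
|\bar y(t)|\le e^{Cr}\big(|\sigma(t)|+|\sigma(t-1)|+\|\sigma\|_{L^2(t-1,t)}\big).
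\]
Hence $Z(t)\le Z(1)+e^{Cr}\int_0^t\sigma^2$ for all $t$. Set
\[
a=\frac1\gamma\ln\max\{1,8M|\tilde\theta(0)|\},\qquad t_*=\inf\Big\{t\ge0:\int_0^t\sigma^2\ge a\Big\},\qquad t_1=\max\{1,t_*\}.
\]
Then $Z(t_1)\le Z(1)+e^{Cr}a$, also when $t_1=\infty$.

Suppose that $t_1<\infty$. By \eqref{eq:renew} and \eqref{eq:dweight}, $\zeta=e^{-2St}y$ satisfies $\zeta^2(t)\le5S\int_{t-1}^t\zeta^2$ for $t\ge1$. Gr\"onwall's lemma gives $\int_{t_1}^{t_1+1}y^2\le e^{13S}\int_{t_1-1}^{t_1}y^2$. Thus $Z(t_1+1)\le e^{Cr}Z(t_1)$.

For $t\ge t_1$, \eqref{eq:thetaexp} gives $|\tilde\theta(t)|\le1/(8M)$, so $\|d(t)\|\le3/4$ by \eqref{eq:dsplit}. Then \eqref{eq:ybar} yields $\bar y^2(t)\le\frac23\int_{t-1}^t\bar y^2$ for $t\ge t_1+1$. Integrating gives $Z(t)\le Z(t_1+1)+\frac23Z(t)$. In all cases, therefore,
\[
Z(\infty)\le e^{Cr}(Z(1)+a).
\]
Finally, $Z(1)\le e^{2\lambda+2S}\|u_0\|^2$ and $a\le64M^2|\tilde\theta(0)|^2/\gamma$. Since $e^{2\lambda t}\|u(t)\|^2\le(1+S)^2Z(\infty)$ and $\sigma^2\le Z(\infty)/2$, we get \eqref{eq:modest}. Lemma \ref{lem:outlet} gives the convergence.
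\end{proof}

No controller improves the order of the exponent in \eqref{eq:modest}, even with $\beta$ known. For $\beta\equiv R$ and $u_0\equiv1$, every input gives $u(x,t)=e^{Rt}$ on $x+t<1$. Hence $\|u(1/2)\|^2\ge e^R/2$.

\section{Lower Bounds on Sensors and Trunk Functions}\label{sec:low}

We say that $\kappa\in L^2$ {\em weakly stabilizes} $\beta$ if all solutions of \eqref{eq:plant}, \eqref{eq:U} with $\hat k\equiv\kappa$ are bounded in $L^2$. Let $\mathcal C_B$ be the set of $1$-Lipschitz functions on $[0,1]$ that are bounded by $B$.

\begin{thm}[Necessary size of a stabilizing operator]\label{thm:low}
Let $B\ge14$. Let $\mathcal N:\mathcal C_B\to L^2$ be any map such that $\mathcal N(\beta)$ weakly stabilizes $\beta$ for every $\beta\in\mathcal C_B$.
\begin{enumerate}
\item[(a)] If $\mathcal N(\beta)$ depends only on the values of $\beta$ at $m$ fixed points, then $m+1\ge e^{B-4}/(8\pi B^3)$.
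\item[(b)] If $\mathcal N(\beta)$ depends only on $m$ fixed real linear functionals of $\beta$, then $m\ge B/14-\ln B-2$.
\item[(c)] If the range of $\mathcal N$ lies in a linear space of dimension $p$, then $p+1\ge B/47$.
\end{enumerate}
\end{thm}

Since $\mathcal C_B\subset H_{B+1}$, our designs work on $\mathcal C_B$ with $m=p=\lceil10(B+2)\rceil$. By (b) and (c), both numbers are optimal up to universal factors for large $B$. The same holds on $H_R$ for large $R$, and on the $K$-Lipschitz functions bounded by $B$ when $1\le K\le B$.

Part (a) applies to the DeepONet of \cite{LBSK} whenever its training set contains $\mathcal C_B$. The accuracy $\epsilon$ required there satisfies $(1+B)\epsilon<1$. This gives $\|d\|<1$ in \eqref{eq:renew}, and hence $y\in L^2(0,\infty)$.

The proof uses the characteristic function
\[
\chi(s)=1-\int_0^1e^{-sx}\Res(\beta,\kappa)(x)dx .
\]
It is entire, and it tends to $1$ as $|s|\to\infty$ in $\operatorname{Re}s\ge0$. If $\kappa$ weakly stabilizes $\beta$, then $\chi$ has no zero with $\operatorname{Re}s>0$. Otherwise $y=\operatorname{Re}e^{st}$ would be an unbounded solution of \eqref{eq:renew}.

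We need two consequences that do not depend on the size of $\kappa$. The first uses the omitted-values idea of gain margin theory \cite{Ta80}. The second is an inequality of Hermite--Biehler type \cite{Le64}.

\begin{lemma}[One gain for a segment of plants]\label{lem:seg}
Let $\beta_0,\beta_1\in L^2$, and suppose that $\kappa$ weakly stabilizes $\beta_0+\mu\beta_1$ for all $\mu\in[0,1]$. Put $g=T_{\beta_0}^{-1}\beta_1$, $\ell=\sum_{i\ge1}g^{*i}/i$, and $W(x)=(1-x)\sin(\pi x/2)$. Then $|\langle W,\ell\rangle|\le\pi$.
\end{lemma}

\begin{proof}
Let $d_\mu=\Res(\beta_0+\mu\beta_1,\kappa)$, with characteristic function $\chi_\mu$. Since $\chi_\mu=(1-\mu)\chi_0+\mu\chi_1$ has no zero in $\operatorname{Re}s>0$, the ratio $\chi_1/\chi_0$ omits $(-\infty,0]$ there. So $f=-\operatorname{Log}(\chi_1/\chi_0)$ is holomorphic in this half-plane, with $|\operatorname{Im}f|<\pi$. It is bounded on $\operatorname{Re}s\ge\varepsilon$ for each $\varepsilon>0$.

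For large $\operatorname{Re}s$, $f$ is the Laplace transform of $\sum_i(d_1^{*i}-d_0^{*i})/i$, where the $d_\mu$ are extended by zero and convolved on $[0,\infty)$. On $[0,1]$ we have $T_{d_1}=T_{d_0}T_g$ by \eqref{eq:alg}. The three kernels are small in the algebra norm $\|e^{-ax}\cdot\|_{L^1}$ for large $a$. We may therefore take logarithms, and the sum equals $\ell$ on $[0,1]$.

Let $\omega=\pi/2$ and $\Psi(s)=\int_{-1}^1(1-|x|)e^{(s-\mathrm i\omega)x}dx$. This function is entire and is $O(|s|^{-2})$ in vertical strips. On the imaginary axis it is a Fej\'er kernel, so it is nonnegative with integral $2\pi$. For large $a$, Fubini's theorem and Fourier inversion give
\[
\frac1{2\pi}\int_{\mathbb R}f(\varepsilon+a+\mathrm i\eta)\Psi(a+\mathrm i\eta)d\eta=\int_0^1(1-x)e^{-\varepsilon x}e^{-\mathrm i\omega x}\ell(x)dx .
\]
By Cauchy's theorem the left side is the same for all $a\ge0$. At $a=0$ its imaginary part has modulus at most $\pi$. Now let $\varepsilon\to0$.
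\end{proof}

\begin{lemma}[Reflection inequality]\label{lem:refl}
If $\kappa$ weakly stabilizes $\beta$ and $0\le s<b$, then $|\chi(s)|\le e^{(b-s)/2}|\chi(b)|$.
\end{lemma}

\begin{proof}
Let $a=(b+s)/2>0$. The function $\zeta\mapsto e^{-\zeta}\chi(a-\zeta)/\chi(a+\zeta)$ is holomorphic and bounded on $\operatorname{Re}\zeta\ge0$. It has modulus one on the imaginary axis, because $\Res(\beta,\kappa)$ is real. By the Phragm\'en--Lindel\"of principle its modulus is at most one. Take $\zeta=(b-s)/2$.
\end{proof}

We also use a consequence of Bernstein's lemma \cite[Ch.~4]{DL93}. If a polynomial $Q$ has degree at most $j$, then
\begin{equation}\label{eq:bern}
|Q(\zeta)|\le(2|\zeta|+1)^j\max_{[-1,1]}|Q|,\qquad\zeta\in\mathbb C .
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:low}]
In (a) and (b) we apply Lemma \ref{lem:seg} with a constant $\beta_0\equiv b\in[4,B-1]$ and a function $\beta_1\in\mathcal C_1$ on which all sensors vanish. The segment then lies in $\mathcal C_B$, and $\mathcal N$ is constant on it. With $I=[1-2/b,1-1/b]$, we have
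\begin{equation}\label{eq:gW}
g(x)=\beta_1(x)+b\int_0^xe^{b(x-s)}\beta_1(s)ds,\qquad\int_IW(x)e^{bx}dx\ge\frac{e^{b-2}}{2b^2},
\end{equation}
because $W\ge1/(2b)$ on $I$.

\underline{Part (a).} Take $b=B-1$, and let $\beta_1(x)$ be the distance from $x$ to the set formed by $0$ and the sensor points. These points cut $[0,1/b]$ into at most $m+1$ intervals. If their lengths are $h_i$, then
\[
\int_0^{1/b}\beta_1\ge\sum_i\frac{h_i^2}4\ge\frac1{4b^2(m+1)} .
\]
Hence $g\ge e^{bx-1}/(4b(m+1))$ on $I$. Since $\ell\ge g\ge0$, Lemma \ref{lem:seg} and \eqref{eq:gW} give $\pi\ge e^{b-3}/(8b^3(m+1))$. This proves (a).

\underline{Part (b).} We may assume $m+1\le B$. Let $\varphi(x)=(1-|2Bx-1|)_+$. There is a function $f=\sum_{j=0}^mc_j\varphi(\cdot-j/B)$ with $\max_j|c_j|=1$ on which the $m$ functionals vanish. It is bounded by $1$ and is $2B$-Lipschitz.

Let $Q(\zeta)=\sum_jc_j\zeta^j$. By Cauchy's estimate, $\max_{|\zeta|=1}|Q|\ge1$. Applying \eqref{eq:bern} in the variable $10\zeta-5$ gives $\max_{[0.4,0.6]}|Q|\ge31^{-m}$. As $b$ ranges over $[B/2,B-1]$, the point $e^{-b/B}$ covers $[0.4,0.6]$. So for some such $b$, after replacing $f$ by $-f$ if necessary,
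\begin{equation}\label{eq:rho}
\varrho:=b\int_0^1e^{-bx}f\,dx=b\,Q(e^{-b/B})\int_0^{1/B}e^{-bx}\varphi\,dx\ge\frac{31^{-m}}{4e}.
\end{equation}
Take $\beta_1=\varepsilon f$ with $\varepsilon=e^{-b/2}\le e^{-B/4}\le1/(2B)$. Then $g=\varepsilon e^{bx}h$, where
\[
h(x)=e^{-bx}f(x)+b\int_0^xe^{-bs}f(s)ds,\qquad|h|\le1,\qquad|h(x)-\varrho|\le2e^{-bx}.
\]
Since $g^{*i}=\varepsilon^ie^{bx}h^{*i}$, we get $|\ell-g|\le\varepsilon^2e^{bx}\le1$. Thus $\ell\ge\varepsilon\varrho e^{bx}-2$. Lemma \ref{lem:seg}, \eqref{eq:gW}, and $\int_0^1W\le1/2$ now give $\varrho e^{b/2-2}/(2b^2)\le\pi+1$. Hence $\varrho\le62B^2e^{-B/4}$. With \eqref{eq:rho}, this yields $31^m\ge e^{B/4}/(675B^2)$, which implies (b).

\underline{Part (c).} Let $\beta\equiv b\in[B/2,B]$, $\kappa=\mathcal N(\beta)$, and $P(x)=1-\int_0^x\kappa$. Then $\Res(\beta,\kappa)=bP-P'$, and integration by parts gives
\[
e^s\chi(s)=P(1)+(s-b)\int_0^1e^{s(1-x)}P(x)dx .
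\]
In particular, $P(1)=e^b\chi(b)\ne0$. For $s\in[0,B/4]$, Lemma \ref{lem:refl} gives $|e^s\chi(s)|\le e^{-B/8}|P(1)|$. Therefore
\begin{equation}\label{eq:cauchy}
\Big|\frac1{b-s}-\int_0^1e^{s(1-x)}\frac{P(x)}{P(1)}dx\Big|\le\frac{e^{-B/8}}{b-s},\qquad s\in[0,B/4].
\end{equation}
Put $q=p+1$ and $b_i=\frac B2(1+i/q)$ for $i=0,\dots,q$. The corresponding $q+1$ functions $P_i/P_i(1)$ lie in a space of dimension at most $q$. Hence $\sum_ic_iP_i/P_i(1)=0$ for some $c_i$ with $\max_i|c_i|=1$.

By \eqref{eq:cauchy}, the polynomial $Q(s)=\sum_ic_i\prod_{l\ne i}(b_l-s)$ is bounded on $[0,B/4]$ by $(q+1)B^qe^{-B/8}\le(2B)^qe^{-B/8}$. Applying \eqref{eq:bern} in the variable $8s/B-1$ gives $|Q(b_i)|\le(30B)^qe^{-B/8}$. On the other hand, if $|c_i|=1$, then
\[
|Q(b_i)|=\Big(\frac B{2q}\Big)^qi!\,(q-i)!\ge\Big(\frac B{4q}\Big)^qq!\ge\Big(\frac B{4e}\Big)^q .
\]
So $(120e)^q\ge e^{B/8}$, and $q\ge B/47$.
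\end{proof}

Adaptation does not circumvent these bounds.

\begin{cor}[Lower bounds for every update law]
Let $B\ge14$, $\mathcal C_B\subset\mathcal D\subset L^2$, and let $\mathcal N:\mathcal D\to L^2$ be continuous in the $L^2$ norm. Consider \eqref{eq:plant}, \eqref{eq:U} with $\hat k=\mathcal N(\hat\beta)$ and any update law that keeps $\hat\beta$ in $\mathcal D$. Suppose that for each $\beta\in\mathcal C_B$ there is a $C$ such that, for $\hat\beta(0)=\beta$ and all small $u_0$, some global solution satisfies
\[
\|u(t)\|^2+\|\beta-\hat\beta(t)\|^2\le C\|u_0\|^2,\qquad t\ge0 .
\]
Then (a)--(c) hold for $\mathcal N$.
\end{cor}

\begin{proof}
Fix $\beta$ and $f\in L^2$, take $u_0=\varepsilon f$, and let $\varepsilon\to0$. Then $\hat k(t)\to\mathcal N(\beta)$ uniformly in $t$. By \eqref{eq:renew} and Gr\"onwall's lemma, $u/\varepsilon$ converges on bounded time intervals to the solution with constant gain $\mathcal N(\beta)$ and datum $f$. That solution is thus bounded by $\sqrt C\|f\|$, and Theorem \ref{thm:low} applies.
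\end{proof}

By \eqref{eq:betahat}, the design of Theorem \ref{thm:main} with $R=B+1$ belongs to this class, with $\mathcal N=\Kh\circ\Enc$.

Finally, some known smoothness of $\beta$ is unavoidable. The gains that a fixed DeepONet produces from bounded inputs lie in a compact subset of $L^2$. Let $B>2$ and $\beta=B\cos\omega x$. By the Riemann--Lebesgue lemma, as $\omega\to\infty$,
\[
\chi(s+\mathrm i\omega)\to1-\frac B2\cdot\frac{1-e^{-s}}s ,
\]
locally uniformly in $s$ and uniformly over that compact set. The limit has a positive zero. By Hurwitz's theorem, none of these gains weakly stabilizes $\beta$ when $\omega$ is large.

\section{Conclusion}

On a known $H^1$ ball of radius $R$, adaptive NO backstepping of the recirculation benchmark needs no assumption on closed-loop trajectories. It suffices to adapt $O(R+1)$ moments and to use a network of polynomial size with residual at most $1/3$. The numbers of linear sensors and trunk functions have optimal order, whereas point sampling has exponential cost. We have not determined the optimal number of weights, the effect of nonlinear encoders, or the robustness to measurement noise. The last question matters most for $\lambda>0$, where the scaling grows with time.

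\appendix
\section{Well-Posedness of the Lyapunov Design}\label{app:wp}

Extend $\Kh$ to $\mathbb R^n$ by radial retraction onto $\Ball$. By Lemma \ref{lem:outlet} and $w=T_d\alpha$, the closed loop has the form
\[
y(t+1)=F_1(\alpha(t),\hat\theta(t)),\qquad\dot{\hat\theta}=\Proj\big(y(t)F_2(t,\alpha(t),\hat\theta),\hat\theta\big).
\]
The maps $F_1$ and $F_2$ are continuous. On bounded sets they are bounded and Lipschitz in $(\alpha,\hat\theta)\in L^2\times\mathbb R^n$, because the denominator in \eqref{eq:update} is at least $e^{-2\lambda t}$. For bounded $\vartheta$, $\Proj$ is uniformly Lipschitz in $\tau$, and it is Lipschitz in $\vartheta$ with constant $O(|\tau|)$.

Suppose that $\alpha(t_0)$ and $\hat\theta(t_0)$ are given, and let $h\le1$. On $[t_0,t_0+h]$ the factor $y(t)$ is already known, and its $L^1$ norm is at most $\sqrt h\|\alpha(t_0)\|$. After integrating the second equation, we obtain a fixed point problem for
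\[
(y(\cdot+1),\hat\theta)\in L^2(t_0,t_0+h)\times C([t_0,t_0+h];\mathbb R^n).
\]
On the unit ball about $(0,\hat\theta(t_0))$, the fixed point map has Lipschitz constant $O(\sqrt h)$, and its values lie within $O(\sqrt h)$ of the center. It is therefore a contraction of this ball for some $h$ that depends only on bounds for $t_0$ and $\|\alpha(t_0)\|$.

The estimate stays in $\Ball$, because $\vartheta\cdot\Proj(\tau,\vartheta)\le0$ for $|\vartheta|\ge r$. Hence $\|d\|$ is bounded, and $\frac d{dt}\|\alpha\|^2\le y^2(t+1)\le\|d\|^2\|\alpha\|^2$. The solution thus extends to $[0,\infty)$.

\section{Perturbed Target System and Moment Equation}\label{app:target}

Fix $\zeta>0$. For $\max\{0,\zeta-1\}\le t\le\zeta$, the identity $w=T_d\alpha$ reads
\[
w(\zeta-t,t)=y(\zeta)-\int_t^\zeta d(\zeta-s,t)y(s)ds .
\]
In the Lyapunov design, $t\mapsto d(t)\in L^2$ is locally absolutely continuous, with $d_t=T_\beta\hat k_t$. The integral is the inner product of this function with $y(\zeta-\cdot)$ restricted to $(0,\zeta-t)$. Writing $d(t)=d(0)+\int_0^td_t$ and using Fubini's theorem, we see that it is absolutely continuous in $t$, and
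\[
\frac d{dt}w(\zeta-t,t)=d(\zeta-t,t)y(t)-(d_t*\alpha)(\zeta-t,t).
\]
Here $d_t*\alpha=\hat k_t*u$. The value of $w(\zeta-t,t)$ at $t=\zeta$ is $y(\zeta)$. For $\zeta\ge1$ its value at $t=\zeta-1$ is zero, by \eqref{eq:renew}. This proves \eqref{eq:target} along characteristics.

The source term belongs to $L^1_{\rm loc}([0,\infty);L^2)$. We may therefore integrate $\frac d{dt}[e^{\zeta-t}w^2(\zeta-t,t)]$ over the strip $t_1\le t\le t_2$, $t\le\zeta\le t+1$. This gives the integrated form of \eqref{eq:energy}.

For any input, \eqref{eq:char} gives $\frac d{dt}u(\zeta-t,t)=\beta(\zeta-t)y(t)$. Integrating $\frac d{dt}[\phi(\zeta-t)u(\zeta-t,t)]$ over the same strip gives \eqref{eq:z}.

\begin{thebibliography}{99}\small
\bibitem{AA19} H. Anfinsen and O. M. Aamo. {\em Adaptive Control of Hyperbolic PDEs}. Springer, 2019.
\bibitem{AO03} A. Astolfi and R. Ortega. Immersion and invariance: a new tool for stabilization and adaptive control of nonlinear systems. {\em IEEE Trans. Automat. Control}, 48:590--606, 2003.
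\bibitem{BK14} P. Bernard and M. Krstic. Adaptive output-feedback stabilization of non-local hyperbolic PDEs. {\em Automatica}, 50:2692--2699, 2014.
\bibitem{BSK23} L. Bhan, Y. Shi, and M. Krstic. Neural operators for bypassing gain and control computations in PDE backstepping. arXiv:2302.14265, 2023.
\bibitem{BSK24} L. Bhan, Y. Shi, and M. Krstic. Adaptive control of reaction-diffusion PDEs via neural operator-approximated gain kernels. arXiv:2407.01745, 2024.
\bibitem{DL93} R. A. DeVore and G. G. Lorentz. {\em Constructive Approximation}. Springer, 1993.
\bibitem{IT86} K. Ito and R. Teglas. Legendre-tau approximations for functional differential equations. {\em SIAM J. Control Optim.}, 24:737--759, 1986.
\bibitem{Kr26} M. Krstic. Adaptive and neural operator control of nonlinear Volterra hyperbolic PDEs. arXiv:2607.06425, 2026.
\bibitem{KKK} M. Krstic, I. Kanellakopoulos, and P. Kokotovic. {\em Nonlinear and Adaptive Control Design}. Wiley, 1995.
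\bibitem{KS08a} M. Krstic and A. Smyshlyaev. Adaptive boundary control for unstable parabolic PDEs, Part I: Lyapunov design. {\em IEEE Trans. Automat. Control}, 53:1575--1591, 2008.
\bibitem{KS08b} M. Krstic and A. Smyshlyaev. Backstepping boundary control for first-order hyperbolic PDEs and application to systems with actuator and sensor delays. {\em Systems Control Lett.}, 57:750--758, 2008.
\bibitem{LBSK} M. Lamarque, L. Bhan, Y. Shi, and M. Krstic. Adaptive neural-operator backstepping control of a benchmark hyperbolic PDE. {\em Automatica}, 177:112329, 2025. Statements and numbering are quoted from arXiv:2401.07862 (January 2024).
\bibitem{LMK22} S. Lanthaler, S. Mishra, and G. E. Karniadakis. Error estimates for DeepONets: a deep learning framework in infinite dimensions. {\em Trans. Math. Appl.}, 6(1), 2022.
\bibitem{Le64} B. Ya. Levin. {\em Distribution of Zeros of Entire Functions}. AMS, 1964.
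\bibitem{LTY20} B. Li, S. Tang, and H. Yu. Better approximations of high dimensional smooth functions by deep neural networks with rectified power units. {\em Commun. Comput. Phys.}, 27:379--411, 2020.
\bibitem{Lu21} L. Lu, P. Jin, G. Pang, Z. Zhang, and G. E. Karniadakis. Learning nonlinear operators via DeepONet based on the universal approximation theorem of operators. {\em Nat. Mach. Intell.}, 3:218--229, 2021.
\bibitem{Lv24} K. Lv, J. Wang, Y. Zhang, and H. Yu. Neural operators for adaptive control of freeway traffic. arXiv:2410.20708, 2024.
\bibitem{SG15} A. Seuret and F. Gouaisbaut. Hierarchy of LMI conditions for the stability analysis of time-delay systems. {\em Systems Control Lett.}, 81:1--7, 2015.
\bibitem{SZK} Y. Song, K. Zhao, and M. Krstic. Adaptive control with exponential regulation in the absence of persistent excitation. {\em IEEE Trans. Automat. Control}, 64:2589--2596, 2019.
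\bibitem{Ta80} A. Tannenbaum. Feedback stabilization of linear dynamical plants with uncertainty in the gain factor. {\em Int. J. Control}, 32:1--16, 1980.
\bibitem{VK24} R. Vazquez and M. Krstic. Gain-only neural operators for PDE backstepping. arXiv:2403.19344, 2024.
\bibitem{YWD26} H. Yuan, J. Wang, and M. Diagne. Switched event-triggered adaptive control of reaction-diffusion PDE-ODE with neural operator implementation. arXiv:2606.02114, 2026.
\end{thebibliography}

\end{document}
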